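# Confidence Radii of Orders 1, 3/2 and 2 for Piecewise-Affine Approximations of Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear optimal control problems are often made tractable by replacing a smooth function of the state with a PieceWise-Affine (PWA) one. With $R$ regions in $n$ dimensions, existing sensitivity bounds place the resulting solution within order $h=R^{-1/n}$ of the true one. This paper shows that the attainable order depends on how the optimal trajectory moves. We assume a $C^4$ state cost, a fixed horizon, quadratic growth, and an optimal trajectory with bounded speed and acceleration. In continuous time, we construct approximations that guarantee order $h^{3/2}$ when the speed is bounded below, and order $h^2$ when the trajectory advances along a prescribed vector field. Neither the objective nor the constraints need be convex. For $n\ge2$, a cost whose Hessian is definite at the center of the domain, and a constant unit vector field, we prove that no PWA function guarantees better orders over these problem classes, and that order $h$ is optimal if the trajectory may rest. Sampling at $N$ instants adds $O(1/N)$ to the upper bounds. These bounds extend to set-point regulation and, without state constraints, to PWA approximation of the dynamics.

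**Index Terms.** Perturbation Analysis, Piecewise-Affine Functions, Optimal Control, Model Predictive Control, Function Approximation

## I. Introduction

Nonlinear Model Predictive Control (NMPC) requires the repeated solution of non-convex optimization problems. A common remedy is to approximate the nonlinearities offline by PWA functions, which gives access to linear and mixed-integer programming [1], [2]. The size of the resulting problem grows with the number $R$ of affine regions. A designer therefore needs to know how many regions keep the computed solution close to the true one.

Classical estimates use the size of the approximation error. A uniform error $\Delta$ causes a loss of at most $2\Delta$ in the objective [3]. Under quadratic growth, it moves the minimizer by $O(\sqrt\Delta)$, or by a multiple of the Lipschitz constant of the error [4, Sec. 4.4]. Gharavi, Liu, De Schutter and Baldi [5] used the convexity modulus of [6] to state such a *confidence radius* for PWA approximations. Their radius is at least the largest diameter of the regions involved, and they left the analysis of its conservatism open. For a strongly convex function of $n$ variables, none of these distance bounds is smaller in order than $R^{-1/n}$. Related work bounds the trajectory error of PWA models under a given input [7], [8], and counts the pieces needed for a given accuracy in function values [9]. To our knowledge, the best order for the optimal *solution* has not been determined.

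In this paper, we determine it for problems that accumulate a state cost along a trajectory. A moving trajectory crosses many regions, and their slope errors can be made to cancel. For a $C^4$ cost, quadratic growth, and optimal trajectories with bounded speed and acceleration, the continuous-time results are as follows.

| Optimal trajectory | Confidence radius | Regions for radius $\epsilon$ |
|---|---|---|
| may rest | $R^{-1/n}$ | $\epsilon^{-n}$ |
| keeps moving, in any direction | $R^{-3/(2n)}$ | $\epsilon^{-2n/3}$ |
| advances along a given vector field | $R^{-2/n}$ | $\epsilon^{-n/2}$ |

In each row, one approximation serves every problem of the class. Under the additional assumptions of Theorem 2(b), each row is optimal in the worst case among all continuous PWA functions, with no restriction on their slopes or on the shapes of their convex regions.

The proofs borrow from harmonic analysis and geometry. The cancellation estimate adapts van der Corput's lemma [10, Ch. VIII], and one construction uses a positive rank-one decomposition as in Nash's work [11]. A similar gain of half an order occurs in velocity averaging [12]. The closest precursor of our lower bound is Kolountzakis's Fourier argument for the discrepancy of segments on a checkerboard [13]. Here the partition is arbitrary and only minimizers are observed, so a further argument is needed to exclude very thin regions.

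Section II collects the tools, and Section III defines the problem. Section IV proves the main result. Section V applies it to three control settings, and Section VI concludes.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $B(c,\rho)$ for a ball, and $\mathcal D=[-1,1]^n$. The measure $\nu_N$ puts mass $1/N$ at $0,1/N,\dots,(N-1)/N$, and $\nu_\infty$ is Lebesgue measure on $[0,1]$. For an absolutely continuous $d:[0,1]\to\mathbb R^n$, let
$$\|d\|^2=|d(0)|^2+\int_0^1|\dot d|^2\,dt,$$
so that $\sup|d|\le2\|d\|$. A *path* is such a function with finite norm that lies in $\mathcal D$ on the support of $\nu_N$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $n$, the approximated function, and the data defining the problem class. They do not depend on $h$, $R$, $N$, or the paths.

## II. Preliminaries

### A. Representation of Continuous PWA Functions

**Definition 1.** A continuous function $f:\mathcal D\to\mathbb R$ is *PWA with $R$ regions* if $\mathcal D$ is a union of $R$ convex polytopes with disjoint interiors, on each of which $f$ is affine.

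We describe approximation errors through the 1-periodic function
$$A(s)=\max_{j\in\mathbb Z}\,(s-j)(j+1-s).\tag{1}$$
An index $j$ attains the maximum exactly when $j\le s\le j+1$. Hence $0\le A\le1/4$, and the right derivative satisfies $|A'|\le1$ and
$$A(s')-A(s)\ge A'(s)(s'-s)-(s'-s)^2.\tag{2}$$
The linear interpolant of $s^2$ at the points of $h\mathbb Z$ is $s^2+h^2A(s/h)$.

### B. Integrals Along Lines

The following standard identity combines the Fourier slice theorem with Plancherel's formula.

**Theorem 1** (see [14, Ch. II]). *For $n\ge2$ there is $c_n>0$ such that every continuous, compactly supported $g:\mathbb R^n\to\mathbb R$ satisfies*
$$\int_{|v|=1}\int_{v^\perp}\Big|\int_{\mathbb R}g(a+tv)\,dt\Big|^2da\,dv=c_n\int_{\mathbb R^n}\frac{|\hat g(\eta)|^2}{|\eta|}\,d\eta .$$

## III. Continuous PWA Approximation of Optimal Control Problems

Fix $F\in C^4(\mathbb R^n)$ and $\mu>0$, and consider
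$$\min_{u\in\mathcal U}\ J(u)=G(u)+\int F(x_u(t))\,d\nu_N(t).\tag{3}$$
Here $\mathcal U$ is any subset of a normed space, $x_u$ is the path produced by the decision $u$, and $G$ is an arbitrary further cost. The set $\mathcal U$ contains all input and state constraints, polytopic or otherwise. We assume that some $u^*\in\mathcal U$ satisfies
$$\|x_u-x_{u^*}\|\le\|u-u^*\|_{\mathcal U},\qquad J(u)\ge J(u^*)+\mu\|u-u^*\|_{\mathcal U}^2\tag{4}$$
for all $u\in\mathcal U$. Any other constant in the first inequality can be absorbed into the norm. A regional minimum is covered by restricting $\mathcal U$.

For a discrete-time problem, $x_{u^*}$ is a curve through the optimal states, and $x_u-x_{u^*}$ is the linear interpolant of the state differences.

The approximated problem minimizes the cost $\hat J$ obtained by replacing $F$ with a PWA function $f$. We write $E=f-F$.

**Definition 2** (Trajectory classes). Fix $0<\kappa\le1/2$, $M\ge2$, and a continuous vector field $\xi$ on $\mathcal D$. Let $\mathcal T_1$ consist of the curves $x:[0,1]\to\mathcal D$ with Lipschitz velocity and $|\dot x|,|\ddot x|\le M$. Define
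$$\mathcal T_{3/2}=\{x\in\mathcal T_1:|\dot x|\ge\kappa\},\qquad \mathcal T_2=\{x\in\mathcal T_1:\xi(x)^T\dot x\ge\kappa\}.$$

**Definition 3** (Confidence radius). The radius $\chi_{\alpha,N}(f)$ is the supremum of $\|\hat u-u^*\|_{\mathcal U}$ over all problems (3)–(4) with $x_{u^*}\in\mathcal T_\alpha$ and all minimizers $\hat u$ of $\hat J$.

Only the optimal trajectory of the original problem must belong to $\mathcal T_\alpha$. Since $\hat J(\hat u)\le\hat J(u^*)$, we have
$$\mu\|\hat u-u^*\|_{\mathcal U}^2\le J(\hat u)-J(u^*)\le\int\big(E(x_{u^*})-E(x_{\hat u})\big)\,d\nu_N.\tag{5}$$
Thus $|E|\lesssim h^2$ gives the classical radius $O(h)$. On a standard grid, motion alone does not improve it.

**Example 1.** Let $n=2$, $N=\infty$ and $F(x)=|x|^2$, and interpolate each $x_i^2$ on $h\mathbb Z$. For $|u|\le1/2$, take
$$x_u(t)=(h/4+ut,\ t-1/2),\qquad G(u)=-hu/4.$$
Up to constants, $J(u)=u^2/3$, whereas $\hat J(u)=hu/4$ for $|u|\le h/4$. Hence $|\hat u-u^*|\ge h/4$, although the optimal trajectory has unit speed. It runs parallel to a grid line and meets the same slope error throughout.

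## IV. Theoretical Analysis

This section leads to Theorem 2. Lemmas 1 and 2 identify errors that cancel along trajectories. Lemmas 3 and 4 construct approximations with such errors, and Lemmas 5–8 give the lower bounds.

### A. Cancellation Along Trajectories

**Definition 4** (Wave). A *wave* is a function
$$W=h^2a\,A(\varphi/h),$$
where $\varphi$ is a polynomial of degree at most two and $a$ vanishes outside a ball $B(c,\rho/2)$. The data $\varphi,c,\rho$ are independent of $h$, and $a$ is bounded and Lipschitz uniformly in $h$.

The wave is *$\alpha$-admissible* if, for every $x\in\mathcal T_\alpha$, the phase $\theta(t)=\varphi(x(t))$ satisfies
$$\ddot\theta\ge1\quad(\alpha=3/2),\qquad\qquad\dot\theta\ge\kappa/4\quad(\alpha=2)$$
at almost every time at which $x(t)\in B(c,\rho)$.

**Lemma 1.** *Let $N<\infty$ and $h\le\lambda\le1$. On an interval $I\subseteq[0,1]$, suppose that*

- *$\dot\theta$ is Lipschitz, $|\dot\theta|+|\ddot\theta|\lesssim1$, $|\dot\theta|\ge\lambda$, and $\operatorname{Var}(1/\dot\theta)\lesssim1/\lambda$;*
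- *$\sup|w|+\operatorname{Var}(w)\le1$;*
- *$e$ is absolutely continuous and $\|\dot e\|_{L^2}\le\gamma$.*

*Then*
$$\Big|\int_I w\,A'\Big(\frac{\theta+e}{h}\Big)d\nu_N\Big|\lesssim\frac{h+\gamma}{\lambda}+\frac1{Nh}.$$

*Proof.* The claim is trivial unless $Nh\ge1$ and $\gamma\le\lambda$. By splitting $w$ into its positive and negative parts, we may assume $w\ge0$.

Put $t_k=k/N$ and $s_k=(\theta+e)(t_k)/h$. Fix $\sigma\in\{-1,1\}$, and consider the indices with $t_{k-1},t_{k+1}\in I$. Taylor's formula and the Cauchy–Schwarz inequality give
$$s_{k+\sigma}-s_k=\sigma\frac{\dot\theta(t_k)+\eta_k}{Nh},\qquad\frac1N\sum_k\eta_k^2\lesssim\gamma^2+N^{-2}.$$
By (2),
$$\sigma\dot\theta(t_k)A'(s_k)\le Nh\big(A(s_{k+\sigma})-A(s_k)\big)+|\eta_k|+\frac{(\dot\theta(t_k)+\eta_k)^2}{Nh}.$$
Multiply by $w(t_k)/(N|\dot\theta(t_k)|)$ and sum. Up to $O(1/N)$, the left side becomes the required integral times the constant sign $\sigma\operatorname{sgn}\dot\theta$.

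On the right, the first sum is $O(h/\lambda)$ by summation by parts. The second is $O((\gamma+1/N)/\lambda)$. The third is $O(1/(Nh))$, because $\gamma^2+N^{-2}\lesssim\lambda$. Taking both values of $\sigma$ completes the proof. ∎

**Lemma 2.** *Let $W$ be an $\alpha$-admissible wave, with $h$ small. For every $N\le\infty$, $T\in[0,1]$, $x\in\mathcal T_\alpha$ and path $x+d$,*
$$\Big|\int_{[0,T)}\big(W(x+d)-W(x)\big)d\nu_N\Big|\lesssim(h^\alpha+1/N)\|d\|+\sqrt h\,\|d\|^2 .$$

*Proof.* It suffices to treat finite $N$, since Riemann sums then give the case $N=\infty$. As $|W|\lesssim h^2$, we may assume $r:=\|d\|\le1$.

The function $q=\varphi(x+d)-\varphi(x)$ satisfies $\sup|q|+\|\dot q\|_{L^2}\lesssim r$. Moreover,
$$W(x+d)-W(x)=O(h^2r)+h\,a(x)\,q\int_0^1A'\Big(\frac{\theta+sq}{h}\Big)ds.\tag{6}$$
The weight $a(x)q$ has supremum and variation $O(r)$.

Consider the components of $\{t:x(t)\in B(c,\rho)\}$ on which this weight is not identically zero. Each is either $[0,1]$ or has length at least $\rho/(2M)$, so there are $O(1)$ of them. We treat the intersection of each with $[0,T)$ separately.

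For $\alpha=2$, apply Lemma 1 with $\lambda=\kappa/4$ and $e=sq$. The last term of (6) contributes $O(h^2r+hr^2+r/N)$.

For $\alpha=3/2$, we have $\ddot\theta\ge1$. Thus $|\dot\theta|<\sqrt h$ only on a subinterval of $\nu_N$-measure at most $2\sqrt h+1/N$, which contributes $O(h^{3/2}r+r/N)$. On the two remaining subintervals, $1/\dot\theta$ is monotone. Lemma 1 applies there with $\lambda=\sqrt h$ and gives $O(h^{3/2}r+\sqrt h\,r^2+r/N)$. ∎

### B. Construction of the Approximations

Call a PWA function *$h$-regular* if every cube of side $h$ meets $O(1)$ of its regions. Such a function has $O(h^{-n})$ regions. A sum of a fixed number of $h$-regular functions is again $h$-regular.

**Lemma 3.** *For small $h$, there is an $h$-regular $f$ such that $E$ is a sum of $O(1)$ 2-admissible waves and a remainder of size $O(h^3)$ with Lipschitz constant $O(h^2)$.*

*Proof.* Choose $\rho$ so that $|\xi(x)-\xi(c)|\le\kappa/(2M)$ whenever $x,c\in\mathcal D$ and $|x-c|\le\rho$. A finite smooth partition of unity gives $F=\sum_cF_c$ on $\mathcal D$, with $F_c$ supported in $B(c,\rho/2)$. It suffices to approximate each $F_c$.

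Set $y_0=0$ and
$$y_i(x)=i\,\xi(c)^Tx+\eta x_i,\qquad i=1,\dots,n.$$
Choose $0<\eta\le\kappa/(8M)$ so that these $n$ linear forms are independent. This excludes only finitely many values of $\eta$. Let $\varphi_{ij}=y_j-y_i$ for $0\le i<j\le n$. While a curve of $\mathcal T_2$ is in $B(c,\rho)$,
$$\frac{d}{dt}\varphi_{ij}(x(t))\ge\frac\kappa2-2\eta M\ge\frac\kappa4.$$

The hyperplanes $\varphi_{ij}\in h\mathbb Z$ define the Freudenthal–Kuhn triangulation in the coordinates $y$. Let $f_c$ interpolate $F_c$ at its vertices. The squares $\varphi_{ij}^2$ are a basis of the quadratic forms, so
$$\tfrac12z^T\nabla^2F_c(x)z=\sum_{i<j}a_{ij}(x)\varphi_{ij}(z)^2$$
with Lipschitz coefficients supported in $B(c,\rho/2)$.

On a simplex with vertex $x_0$, the quadratic Taylor polynomial of $F_c$ at $x_0$ has interpolation error exactly $h^2\sum a_{ij}(x_0)A(\varphi_{ij}/h)$. The Taylor remainder is $O(h^3)$ with gradient $O(h^2)$. The same holds for its interpolant, because only finitely many simplex shapes occur. Replacing $a_{ij}(x_0)$ by $a_{ij}(x)$ makes an error with the same bounds.

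Therefore the continuous function $f_c-F_c-h^2\sum a_{ij}A(\varphi_{ij}/h)$ is $O(h^3)$ and has Lipschitz constant $O(h^2)$. Take $f=\sum_cf_c$. ∎

When all directions of motion are possible, tangencies to region boundaries cannot be avoided. We make them brief by aligning the boundaries with spheres that bend faster than any curve of $\mathcal T_{3/2}$.

**Lemma 4.** *For small $h$, there is an $h$-regular $f$ such that $E$ is a sum of $O(1)$ $\frac32$-admissible waves and a remainder of size $O(h^3)$. The function $f$ is a difference of two maxima of affine functions. If $\nabla^2F\succ0$ on $\mathcal D$, it can be taken to be a single maximum.*

*Proof.* Suppose first that $H:=\frac12\nabla^2F\succ0$ on $\mathcal D$.

*Step 1: phases.* The matrices $e_ie_i^T$ and $(e_i-e_j)(e_i-e_j)^T$, $i<j$, form a basis of the symmetric matrices and have a positive definite sum. Fix $c\in\mathcal D$. Applying a congruence and normalizing, we obtain unit vectors $v_l$ such that the $v_lv_l^T$ form a basis in which $H(c)$ has positive coordinates. Put
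$$\varphi_l(x)=v_l^T(x-c)+K|x-c|^2,\qquad K=(M+1)/\kappa^2 .$$
Let $\rho\le\kappa^2/(2M)$. While a curve of $\mathcal T_{3/2}$ is in $B(c,\rho)$,
$$\frac{d^2}{dt^2}\varphi_l(x)=v_l^T\ddot x+2K\big(|\dot x|^2+(x-c)^T\ddot x\big)\ge-M+K\kappa^2=1.$$

Shrink $\rho$ so that, on the closed ball, the matrices $\nabla\varphi_l\nabla\varphi_l^T$ remain a basis in which $H-\tau I$ has positive coordinates for all small $\tau\ge0$. Cover $\mathcal D$ with finitely many of the balls $B(c,\rho/2)$, and multiply these coordinates by a smooth partition of unity. After relabeling,
$$H-\tau I=\sum_la_l\,\nabla\varphi_l\nabla\varphi_l^T\quad\text{on }\mathcal D.\tag{7}$$
Each $a_l$ is nonnegative, supported in its ball $B(c,\rho/2)$, and bounded in $C^2$ uniformly in $\tau$.

*Step 2: a convex and almost PWA function.* For an integer vector $j=(j_l)$, define
$$P_j=F+\sum_la_l\,(\varphi_l-j_lh)\big((j_l+1)h-\varphi_l\big).$$
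By (1) and $a_l\ge0$,
$$P:=\max_jP_j=F+h^2\sum_la_lA(\varphi_l/h).$$
Call $j$ *active* at $x$ if $j_lh\le\varphi_l(x)\le(j_l+1)h$ for all $l$. Within distance $\sqrt n\,h$ of such a point, both factors multiplying $a_l$ are $O(h)$. Differentiation and (7) give
$$\nabla P_j=\nabla F+O(h),\qquad\nabla^2P_j=2\tau I+O(h),$$
uniformly in $\tau$. Taking $\tau=C_1h$ with $C_1$ large yields $0\prec\nabla^2P_j\preceq O(h)I$ there.

Near any point, $P$ is the maximum of the $P_j$ active at that point. Thus $P$ is locally convex, and hence convex on $\mathcal D$. The tangent plane of $P_j$ at a point where $j$ is active supports $P$.

*Step 3: tangent planes.* Divide $\mathcal D$ into $O(h^{-n})$ equal cubes of side at most $h$. In each cube, only $O(1)$ vectors $j$ are active anywhere. For each of them, choose a base point in the cube at which it is active, and take the tangent plane of $P_j$ there. Let $f$ be the maximum of all these planes. The Hessian bound gives
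$$P-O(h^3)\le f\le P.$$

By strong convexity, a plane $\ell$ with base point $x_0$ satisfies
$$F(x)-\ell(x)\ge m|x-x_0|^2-Ch|x-x_0|-Ch^2$$
for some $m>0$. Since $F-f\lesssim h^2$, the plane can attain the maximum only within $O(h)$ of $x_0$. Hence $f$ is $h$-regular.

*Step 4: general $F$.* Let $s>0$ be small in terms of the $C^4$ norm of $F$. The same phases, partition of unity, $C_1$ and base points can be used for $|x|^2+sF$ and for $|x|^2$. Denote their approximations by $f^+$ and $f^-$, and take $f=(f^+-f^-)/s$. ∎

**Proposition 1.** *Let $f$ be given by Lemma 3 if $\alpha=2$, and by Lemma 4 if $\alpha=3/2$. Put $\varepsilon=h^\alpha+1/N$. Then $|E|\lesssim h^2$. Moreover, for every $\beta>0$ there is $C_\beta$ such that*
$$\Big|\int_{[0,T)}\big(E(x+d)-E(x)\big)d\nu_N\Big|\le\beta\|d\|^2+C_\beta\varepsilon^2\tag{8}$$
*for all $N\le\infty$, $T\in[0,1]$, $x\in\mathcal T_\alpha$ and paths $x+d$.*

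*Proof.* The uniform bound is immediate. By Lemmas 2–4, the left side of (8) is at most
$$C\big(\varepsilon\|d\|+\sqrt h\,\|d\|^2+\varepsilon^2\big).$$
If $C\sqrt h\le\beta/2$, use Young's inequality. Otherwise $h$ is bounded below in terms of $\beta$, and $|E|\lesssim h^2$ suffices. ∎

We record three further properties of the constructions in Lemma 3 and in Step 4 of Lemma 4, for use in Section V-B. They work on any cube. Their constants depend on $F$ only through a bound on its $C^4$ norm. Finally, $f$ vanishes outside an $O(h)$-neighborhood of $\operatorname{supp}F$. In Step 4, this holds because the planes of $f^+$ and $f^-$ agree at base points outside that support.

### C. Limits of Arbitrary PWA Approximations

In this subsection, $N=\infty$, $n\ge2$, the matrix $\nabla^2F(0)$ is positive or negative definite, and $\xi$ is a constant unit vector. Let $f$ be any PWA function with $R$ regions. No constant below depends on $f$.

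Put $Y(x)=\int_0^1E(x(t))\,dt$, and fix any $\delta>\chi_{\alpha,\infty}(f)$.

**Lemma 5.** *For $x\in\mathcal T_\alpha$ and any path $x'$,*
$$Y(x)-Y(x')\le\mu\max\{\delta,\|x'-x\|\}^2.\tag{9}$$
*If $x+sd\in\mathcal T_\alpha$ for all $s\in[0,1]$, then*
$$|Y(x+d)-Y(x)|\le\mu\delta(\delta+\|d\|).\tag{10}$$

*Proof.* Let $L=\max\{\delta,\|x'-x\|\}$, $\mathcal U=[0,L]$, and $x_u=x+(u/L)(x'-x)$. Choose $G$ so that
$$J(u)=\mu u^2+Ku(L-u),\qquad K>0.$$
Then (4) holds with $u^*=0$.

The cost $\hat J$ is $Ku(L-u)$ plus a Lipschitz function independent of $K$. For large $K$, its minimizers are therefore endpoints. If (9) failed, we would have $\hat J(L)<\hat J(0)$. The minimizer would then be $L>\chi_{\alpha,\infty}(f)$, a contradiction.

For (10), divide $d$ into $\lceil\|d\|/\delta\rceil$ equal steps and apply (9) in both directions to each step. ∎

Fix $0<b\le1/100$ such that $\nabla^2F$ is uniformly definite on the closed ball $B_0$ of radius $b$ about the origin. Set $h=c_0R^{-1/n}$, where $c_0>0$ is a sufficiently small constant. We next construct a functional that detects the error of every such $f$.

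**Lemma 6.** *There are a set $S\subset B_0$ with $\operatorname{vol}S\gtrsim1$ and piecewise constant unit vectors $e_p$, $p\in S$, such that each segment $p+[0,3h]e_p$ lies in $B_0$ and in a single region, and*
$$\int_S|g(p+te_p)|\,dp\le\|g\|_{L^1(B_0)},\qquad0\le t\le3h,\tag{11}$$
*for every continuous $g$. Define*
$$\langle g\rangle=\int_S(m_0-2m_1+m_2)\,dp,\qquad m_j=\frac1h\int_0^hg\big(p+(jh+s)e_p\big)\,ds.$$
*Then*
$$|\langle E\rangle|\gtrsim h^2,\qquad|\langle g\rangle|\le4\inf_{c\in\mathbb R}\|g-c\|_{L^1(B_0)},\qquad|\langle g\rangle|\le h^2\|\nabla^2g\|_{L^1(B_0)},\tag{12}$$
*where the last inequality is for $g\in C^2$.*

*Proof.* Intersect the regions with $B_0$. For small $c_0$, the intersections of diameter less than $6h$ occupy at most half of its volume.

For every other intersection $\mathcal C$, choose a diameter $[q,q']$ and let $e$ be its direction. Set $\mathcal C'=(\mathcal C+q)/2$. By convexity, $\mathcal C'+te\subseteq\mathcal C$ for $0\le t\le3h$, and $\operatorname{vol}\mathcal C'=2^{-n}\operatorname{vol}\mathcal C$. Let $S$ be the union of the sets $\mathcal C'$, with $e_p=e$ on $\mathcal C'$. The regions have disjoint interiors, which gives (11).

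The quantity $m_0-2m_1+m_2$ vanishes for functions that are affine on the segment. For $g\in C^2$, it equals $h^2$ times an average of $e_p^T\nabla^2g(p+te_p)e_p$ against a probability density on $[0,3h]$ that does not depend on $p$. Thus $\langle f\rangle=0$ and $|\langle F\rangle|\gtrsim h^2$. The other two inequalities follow from (11). ∎

**Lemma 7.** *If $\alpha\in\{1,2\}$, then $\delta\gtrsim h^\alpha$.*

*Proof.* For $\alpha=1$, choose $p\in S$, and put $z=he_p$ and $y=p+z$. Apply (10) to the constant path $y$ with $d(t)=\pm tz$. Since $f$ is affine on $[y-z,y+z]$,
$$h^2\lesssim\Big|\int_0^1\big(E(y+tz)+E(y-tz)-2E(y)\big)dt\Big|\lesssim\delta(\delta+h).$$
Hence $\delta\gtrsim h$.

For $\alpha=2$, we may assume $\delta\le1/2$. The curve $x(t)=a+tv$ belongs to $\mathcal T_2$ whenever
$$|a+\xi/2|\le1/8,\qquad|v-\xi|\le1/4.\tag{13}$$
Let $\sigma:[0,1]\to[-1,1]$ be measurable with mean zero. Define the time change $\tau(s)=s+\delta\int_0^s\sigma$, and put $x'=x\circ\tau^{-1}$. Then $\|x'-x\|\le4\delta$ and
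$$Y(x')-Y(x)=\delta\int_0^1E(a+sv)\sigma(s)\,ds.$$
Applying (9) to $\pm\sigma$ bounds the last integral in absolute value by $16\mu\delta$. By duality, $s\mapsto E(a+sv)$ is within $O(\delta)$ of a constant in $L^1$. Consequently,
$$\int_0^1\!\!\int_0^1|E(a+sv)-E(a+s'v)|\,ds\,ds'\lesssim\delta.$$

Integrate over the set (13), keeping only $s\in[\frac12,\frac12+b]$ and $s'\in[0,b]$. For these values, the linear map $(a,v)\mapsto(a+sv,a+s'v)$ has Jacobian at most one in absolute value. The image of (13) contains $B_0\times(B_0-\xi/2)$. Therefore
$$\int_{B_0-\xi/2}\int_{B_0}|E(p)-E(p')|\,dp\,dp'\lesssim\delta.$$
This gives $\inf_c\|E-c\|_{L^1(B_0)}\lesssim\delta$, and (12) yields $h^2\lesssim\delta$. ∎

**Lemma 8.** *If $\alpha=3/2$, then $\delta\gtrsim h^{3/2}$.*

*Proof.* Write $\delta=\omega h^{3/2}$. We may assume $\omega\le1/8$, and must show $\omega\gtrsim1$.

*Step 1: straight trajectories control the smoothed error.* Fix a smooth $\zeta$ supported in $B(0,1/4)$ and equal to one on $B(0,1/8)$. For $|z|\le h$, set
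$$g_z(y)=E(y+\zeta(y)z)-E(y),$$
extended by zero outside $\mathcal D$.

Take a unit vector $v$ and $a\perp v$ with $|a|\le1/4$. Put $x(t)=a+(t-\frac12)v$ and $d=\zeta(x)z$. For small $c_0$, all curves $x+sd$, $0\le s\le1$, belong to $\mathcal T_{3/2}$, and $\|d\|\lesssim|z|$. By (10),
$$\Big|\int_{\mathbb R}g_z(a+tv)\,dt\Big|\lesssim\delta(\delta+|z|).$$
For $|a|>1/4$, the integral vanishes. Theorem 1 now gives
$$\int|\hat g_z(\eta)|^2|\eta|^{-1}d\eta\lesssim\delta^2(\delta+|z|)^2.$$

Let $k$ be any fixed smooth function supported in the unit ball. For $0<w\le h$, put $k_w=w^{-n}k(\cdot/w)$. Write $\Delta_zU=U(\cdot+z)-U$. On $B_0$ we have $g_z*k_w=\Delta_z(E*k_w)$. Since $|\hat k(w\eta)|^2\lesssim1/(w|\eta|)$, it follows that
$$\|\Delta_z(E*k_w)\|_{L^2(B_0)}\lesssim\delta(\delta+w)w^{-1/2},\qquad|z|\le w.$$
Apply this bound to $k$ and to $\partial_ik$, and use the identity
$$w\,\partial_iU=\Delta_{we_i}U-\int_0^1\Delta_{swe_i}(w\,\partial_iU)\,ds$$
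with $U=E*k_w$. We obtain
$$\|E*(\partial_ik)_w\|_{L^2(B_0)}\lesssim\delta(\delta+w)w^{-1/2}.\tag{14}$$

Now fix $k\ge0$ with integral one, and write $E_w=E*k_w$. We have
$$w\,\partial_wk_w=-\sum_i\big(\partial_i(y_ik)\big)_w,\qquad h^2\partial_i\partial_jE_h=E*(\partial_i\partial_jk)_h.$$
Use (14) for the kernels $y_ik$ and $\partial_jk$, and integrate the first relation from $w$ to $h$. Since $\delta\le h$,
$$\|E_w-E_h\|_{L^2(B_0)}\lesssim\delta\sqrt h+\frac{\delta^2}{\sqrt w},\qquad h^2\|\nabla^2E_h\|_{L^2(B_0)}\lesssim\delta\sqrt h.\tag{15}$$

*Step 2: parabolic trajectories remove the smoothing.* The first bound in (15) diverges as $w\to0$, so it does not yet exclude very thin regions.

Let $p\in B_0$, $|e|=1$, $|z|\le1$, and $w(s)=\omega s(h-s)$. The two curves
$$x(t)=p+(t-\tfrac12)e,\qquad\tilde x(t)=x(t)-w(t-\tfrac12)z$$
belong to $\mathcal T_{3/2}$ and meet at $t=\frac12$ and $t=\frac12+h$. Replacing either curve by the other between these times is a perturbation of squared norm at most
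$$\int_0^hw'(s)^2ds=\omega^2h^3/3\le\delta^2.$$
Applying (9) to both replacements gives
$$\Big|\int_0^h\big(E(p+se-w(s)z)-E(p+se)\big)ds\Big|\le\mu\delta^2.$$
Averaging over $z$ with density $k$, we find
$$\Big|\int_0^h(E_{w(s)}-E)(p+se)\,ds\Big|\le\mu\delta^2.\tag{16}$$

*Step 3: conclusion.* Apply (16) to each of the three segments defining $m_0,m_1,m_2$, and integrate over $S$. By (11) and (15),
$$|\langle E-E_h\rangle|\lesssim\frac{\delta^2}h+\delta\sqrt h+\frac{\delta^2}h\int_0^h\frac{ds}{\sqrt{\omega s(h-s)}}=(\omega^2+\omega+\pi\omega^{3/2})h^2.$$
By (12) and (15), also $|\langle E_h\rangle|\lesssim\omega h^2$. Hence $h^2\lesssim|\langle E\rangle|\lesssim\omega h^2$. ∎

### D. Main Result

**Theorem 2.** *Let $F\in C^4(\mathbb R^n)$ and $\alpha\in\{1,\frac32,2\}$.*

*(a) For every sufficiently large $R$, there is a PWA function $f$ with at most $R$ regions, independent of $N$ and $\mu$, such that*
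$$\chi_{\alpha,N}(f)\lesssim\min\{R^{-1/n},\ R^{-\alpha/n}+1/N\}\qquad\text{for all }N\le\infty.$$
*For the problems in Definition 3, the loss $J(\hat u)-J(u^*)$ is at most a constant times the square of this bound. If $\alpha=3/2$ and $\nabla^2F\succ0$ on $\mathcal D$, then $f$ can be chosen convex.*

*(b) Suppose that $n\ge2$, that $\nabla^2F(0)$ is definite and, if $\alpha=2$, that $\xi$ is a constant unit vector. Then every PWA function $f$ with at most $R$ regions satisfies*
$$\chi_{\alpha,\infty}(f)\gtrsim R^{-\alpha/n}.$$

*Proof.* For (a), use Proposition 1 with $h$ a sufficiently large multiple of $R^{-1/n}$. For $\alpha=1$, either construction will do. Inserting $|E|\lesssim h^2$ into (5) gives the first bound. For $\alpha>1$, inserting (8) with $\beta=\mu/2$ and using (4) gives the second. The same two substitutions bound the loss.

Part (b) follows from Lemmas 7 and 8 by letting $\delta$ decrease to $\chi_{\alpha,\infty}(f)$. ∎

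## V. Case Study

### A. Case 1: Systems Without Equilibria in the Domain

Consider a control-affine system with continuous coefficients and inputs in a compact polytope. Suppose that no admissible input makes any point of $\mathcal D$ an equilibrium, as for a vehicle that keeps a positive speed.

Let $\xi(x)$ be the admissible velocity of least norm at $x$. This field is continuous. By convexity, every admissible velocity $v$ satisfies
$$\xi(x)^Tv\ge|\xi(x)|^2\ge\min_{\mathcal D}|\xi|^2>0.$$
All trajectories obeying a common acceleration bound therefore belong to one class $\mathcal T_2$. In continuous time, $O(\epsilon^{-n/2})$ regions then guarantee a radius $\epsilon$ for the corresponding problems (3)–(4). This is the square root of the number required by the classical estimate.

### B. Case 2: Regulation to a Set Point

Trajectories slow down near a set point, which we place at the origin. Grading the approximation compensates for this. Let $\mathcal T^\circ_\alpha$ consist of the curves in $\mathcal D$ with Lipschitz velocity such that $|\dot x|,|\ddot x|\le M|x|$ and
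$$|\dot x|\ge\kappa|x|\quad(\alpha=3/2),\qquad\quad x^TQ\dot x\le-\kappa|x|^2\quad(\alpha=2).$$
Here $Q\succ0$ is fixed, so the last condition expresses the decay of a quadratic Lyapunov function.

**Proposition 2.** *For $\alpha\in\{\frac32,2\}$ and small $h$, there is a PWA function with $O(h^{-n})$ regions such that $|E|\lesssim h^2$ and (8) holds for all $x\in\mathcal T_\alpha^\circ$. Hence the radius and loss bounds of Theorem 2(a) also hold for this class.*

*Proof.* After subtracting an affine function, assume $F(0)=0$ and $\nabla F(0)=0$. Choose a smooth $\psi$ supported in $\{\frac12\le|z|\le2\}$ with $\sum_r\psi(x/r)=1$ on $\mathcal D\setminus\{0\}$. Here $r$ ranges over the integer powers of two with $r\le2\sqrt n$. The functions
$$F_r(z)=r^{-2}\psi(z)F(rz)$$
are bounded in $C^4$ uniformly in $r$.

Put $\varepsilon_0=h^\alpha$. For $r\ge\varepsilon_0$, let $f_r$ approximate $F_r$ as in Proposition 1, with mesh size $h_r=h_0(\varepsilon_0/r)^{1/\alpha}$. Use the cube of half-side $16e^{2M}$, the field $\xi(z)=-Qz$, and the class constants $8Me^{2M}$ and $\kappa e^{-4M}/64$. If $h_0$ is a small constant, $f_r$ vanishes outside $\{\frac14\le|z|\le4\}$, and we extend it by zero. For $r<\varepsilon_0$, set $f_r=0$. Define
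$$f(x)=\sum_rr^2f_r(x/r).$$

Each shell $\{r/2\le\max_i|x_i|\le r\}$ with $r\gtrsim\varepsilon_0$ meets the supports of $O(1)$ terms. It can be divided into $O((r/\varepsilon_0)^{n/\alpha})$ cubes, on each of which $f$ has $O(1)$ regions. On the remaining central cube, $f=0$. Summing gives $O(h^{-n})$ regions.

The error satisfies
$$|E(x)|\lesssim|x|^{2-2/\alpha}\varepsilon_0^{2/\alpha}+\varepsilon_0^2.$$
Thus $|E|\lesssim h^2$. By Young's inequality, also
$$|E(x)|\le\beta|x|^2+C_\beta\varepsilon_0^2\qquad\text{for every }\beta>0.\tag{17}$$

Let $x\in\mathcal T_\alpha^\circ$ and $r_0=|x(0)|$. Then $e^{-M}r_0\le|x(t)|\le e^Mr_0$. If $\sup|d|\ge e^{-M}r_0/2$, both $|x|$ and $|x+d|$ are $O(\|d\|)$, and (17) gives (8).

Otherwise, only the $O(1)$ terms with $e^{-M}r_0/8\le r\le8e^Mr_0$ contribute. Those with $r<\varepsilon_0$ contribute $O(\varepsilon_0^2)$. For each of the others, $x/r$ belongs to the class used to construct $f_r$. Its contribution is therefore at most
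$$r^2\big(\beta\|d/r\|^2+C_\beta(h_r^\alpha+1/N)^2\big)\le\beta\|d\|^2+C'_\beta\varepsilon^2.$$
Since $\beta$ is arbitrary, (8) follows. ∎

### C. Application to NMPC With a PWA Prediction Model

The same approximations can be used in the dynamics. Consider
$$\dot x=F(x)+g(x,u),\qquad J(u)=\int\big(F_0(x)+\ell(x,u)\big)d\nu_N+V(x(1)),\tag{18}$$
with a given initial state, where $F$ is now vector-valued. For finite $N$, the dynamics are replaced by the Euler scheme with step $1/N$.

Assume $F,F_0\in C^4$ and $g,\ell,V\in C^2$. The inputs take values in a compact polytope, and there are no state constraints. Constants may now depend on these data as well.

For $\alpha\in\{\frac32,2\}$, replace $F_0$ and each component of $F$ by the approximations of Proposition 1, or all of them by those of Proposition 2. Their common refinement still has $O(h^{-n})$ regions.

**Theorem 3.** *Suppose that the trajectories of both models stay in $\mathcal D$ for all admissible inputs, and that*
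$$J(u)\ge J(u^*)+\mu\|u-u^*\|_{L^2(\nu_N)}^2$$
*for all such inputs. Suppose also that the optimal trajectory is a curve of $\mathcal T_\alpha$, respectively $\mathcal T_\alpha^\circ$, or is sampled from one. Then every optimal input $\hat u$ of the approximated problem satisfies*
$$\|\hat u-u^*\|_{L^2(\nu_N)}\lesssim h^\alpha+1/N,\qquad J(\hat u)-J(u^*)\lesssim(h^\alpha+1/N)^2.$$

*Proof.* Let $\delta=\|\hat u-u^*\|_{L^2(\nu_N)}$. Denote the true trajectories for $u^*,\hat u$ by $x,y$, and the approximated ones by $\hat x,\hat y$. For finite $N$, differences of trajectories are interpolated linearly. Gronwall's inequality and the state equations give
$$\|\hat x-x\|+\|\hat y-y\|\lesssim h^2,\qquad\|y-x\|\lesssim\delta.$$
Apply (8) with $d=\hat x-x$ and with $d=\hat y-x$. Since $h^2\le\varepsilon$, the error $E$ of each approximated component satisfies
$$\sup_T\Big|\int_{[0,T)}\big(E(\hat y)-E(\hat x)\big)d\nu_N\Big|\lesssim\Theta:=\beta\delta^2+(1+C_\beta)\varepsilon^2.$$
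The implied constants here and below do not depend on $\beta\in(0,1]$.

Let $z=(\hat y-y)-(\hat x-x)$. For any fixed $C^2$ function $H$, the mean value theorem gives
$$\big|H(\hat y,\hat u)-H(y,\hat u)-H(\hat x,u^*)+H(x,u^*)\big|\lesssim|z|+h^2\big(|y-x|+|\hat u-u^*|\big).$$
Take $H=F+g$ in the equation for $z$. Gronwall's inequality yields $\sup|z|\lesssim\Theta+h^2\delta$. Taking $H=F_0+\ell$ and $H=V$ then gives
$$\mu\delta^2\le J(\hat u)-J(u^*)\le(\hat J-J)(u^*)-(\hat J-J)(\hat u)\lesssim\Theta+h^2\delta.$$
Choose $\beta$ small enough to absorb the term $\beta\delta^2$. This gives $\delta\lesssim\varepsilon$, and then the bound on the loss. ∎

### D. Discussion

The scope of the results is as follows.

- The lower bounds concern guarantees over the whole class (3)–(4), in continuous time. The problems used in Lemma 5 are non-convex and depend on $f$. A particular problem, or a narrower class, may admit a smaller error. We claim no lower bound for (18) or for $\mathcal T^\circ_\alpha$.
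- The term $1/N$ has the order of the Euler discretization error, and we do not claim that it is optimal. The bounds improve on the classical order when $Nh$ is large.
- The constants depend on the dimension, and on the horizon through its normalization to $[0,1]$. They have not been optimized.

## VI. Conclusions

Under the assumptions of Theorem 2, the best worst-case confidence radius in continuous time has order $R^{-1/n}$, $R^{-3/(2n)}$ or $R^{-2/n}$, according to whether the optimal trajectory may rest, keeps moving, or advances in a known direction. The improved orders come from arranging the region boundaries so that slope errors cancel over time. Bounds based only on the size of the error or the diameters of the regions cannot detect this cancellation.

It remains open to find the sharp joint dependence on $R$ and $N$, to include state constraints when the dynamics are approximated, and to obtain closed-loop bounds that are uniform in the horizon.
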